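\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{The Blade Formula for Cross Approximation\\ via a Vanishing Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cross approximation rebuilds a matrix from $k$ of its rows and $k$ of its
columns. Loe, Huang, and Needell expressed every entry of its residual through
the inner product of two $(k+1)$-blades, in a raw and in a normalized form.
Their proof cites Schur's determinant identity and then normalizes in a second
calculation. We obtain both forms at once from one observation: passing from
the matrix to its cross approximation changes only the corner of the bordered
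pivot block, and makes that block singular. No elimination or block
factorization is involved. Using a truncated SVD in place of the cross
approximation gives an equally short proof of their projected-dependence
estimate. It also improves the geometric mean of two singular values in that
estimate to their minimum.
\end{abstract}

\section{Introduction}

Large matrices from integral equations and kernel methods are often close to
matrices of low rank. The truncated singular value decomposition (SVD) is the
most accurate way to exploit this, but it needs the whole matrix. When entries
are computed on demand, one prefers an approximation that reads only a few
rows and columns.

\subsection{Cross approximation}

Let $A\in\R^{n\times m}$, and let $I$ and $J$ list $k$ row indices and $k$
column indices, called pivots. Write
\[
C=A(:,J),\qquad R=A(I,:),\qquad S=A(I,J).
\]
If $S$ is invertible, the cross approximation of $A$ is $CS^{-1}R$
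\cite{GTZ}, and its residual is $E=A-CS^{-1}R$. Adaptive cross approximation
chooses the pivots one pair at a time by inspecting the current residual
\cite{Bebendorf}.

Loe, Huang, and Needell \cite{LHN} study $E$ by regarding the entries of $A$
as inner products. Their main theorem \cite[Theorem~2.1]{LHN} writes
$E_{\ell p}$ as an inner product of two blades divided by $\det S$. It also
shows that the lengths of the pivot vectors can be removed from this quotient.
That theorem is the subject of the present note.

\subsection{Related work}

\paragraph{Proofs of the residual formula.}
The proof in \cite{LHN} quotes Schur's determinant identity \cite{Schur} for
the pivot block bordered by one row and one column. For the normalized form,
it then extracts $2k$ norms from both numerator and denominator and cancels
them. Schur's identity remains the usual route to the residual entries; see,
for example, \cite[Section~2]{Ullrich}. The simplest earlier proofs of it that
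we know use Gaussian elimination followed by Laplace expansion, as in Brualdi
and Schneider \cite{BS}, or take determinants in a block triangular
factorization, as in \cite[Lemma~4]{ALS}.

\paragraph{Vanishing minors.}
In low-rank matrix completion, a missing entry of a rank-$k$ matrix is
recovered by setting a minor of order $k+1$ equal to zero and solving the
resulting linear equation \cite{KTT,BTK}. We borrow this device. We combine it
with the standard fact that $CS^{-1}R$ reproduces the pivot rows and columns
of $A$. Neither ingredient is new, and their combination is elementary enough
that it may be folklore for the unnormalized ratio of determinants.

\paragraph{Singular-value estimates.}
Bounding the residual through the least singular value of the bordered block
goes back to Goreinov and Tyrtyshnikov \cite{GT}. It is remarked in \cite{LHN}
that interlacing gives an error bound proportional to $\sigma_{k+1}$. The
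finer projected-dependence estimate \cite[Theorem~2.5]{LHN} reaches further
into the spectrum. It is proved there with the Cauchy--Binet formula, a lemma
on vanishing blade coordinates, the Cauchy--Schwarz inequality in an exterior
power, and Hadamard's inequality.

\subsection{Contributions and organization}

Both of our arguments compare the bordered block of $A$ with a singular
matrix, namely the same block of a low-rank approximation to $A$.

\begin{enumerate}
\item Comparison with the cross approximation proves the whole of
\cite[Theorem~2.1]{LHN}, under its original hypotheses. One cofactor equation
replaces Schur's identity, the elimination behind that identity, and the
separate normalization. We use only that a singular matrix has determinant
zero and that a determinant is affine in each entry.

\item Comparison with a truncated SVD proves \cite[Theorem~2.5]{LHN} without
the four tools listed above. The resulting bound is sharp, and it needs a
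hypothesis on the rows alone or on the columns alone.
\end{enumerate}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:formula} proves
the main theorem, and Section~\ref{sec:tail}, which is not needed for that
proof, treats the estimate and its corollaries.

\section{The bordered pivot block}

\subsection{Notation and preliminaries}\label{sec:notation}

We keep the notation of \cite{LHN}; see Table~\ref{tab:notation}. Take a thin
SVD $A=U\Sigma V^\top$ with singular values
$\sigma_1\geq\cdots\geq\sigma_r>0$, and call the rows of the two factors
$u_i,v_j\in\R^r$. With $\inner{x,y}_\sigma=x^\top\Sigma y$ and its norm
$\|\cdot\|_\sigma$, we have
\[
A_{ij}=\inner{u_i,v_j}_\sigma .
\]
By definition, the inner product of two blades is the determinant of their
cross-Gram matrix:
\begin{equation}\label{eq:def}
\inner{x_1\wedge\cdots\wedge x_s,\;y_1\wedge\cdots\wedge y_s}_\sigma
=\det\big[\inner{x_a,y_b}_\sigma\big]_{a,b=1}^s .
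\end{equation}
The \emph{corner} of a square matrix is its bottom right entry.

\begin{table}[ht]
\caption{Notation.}
\label{tab:notation}
\centering
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$I$, $J$ & The tuples $(i_1,\ldots,i_k)$ and $(j_1,\ldots,j_k)$\\
$I+\ell$, $J+p$ & The tuples $(i_1,\ldots,i_k,\ell)$ and $(j_1,\ldots,j_k,p)$\\
$A(I+\ell,J+p)$ & The bordered pivot block, of order $k+1$\\
$u_I$, $v_J$ & $u_{i_1}\wedge\cdots\wedge u_{i_k}$ and
  $v_{j_1}\wedge\cdots\wedge v_{j_k}$\\
$\widehat u_i$, $\widehat v_j$ & $u_i/\|u_i\|_\sigma$ and $v_j/\|v_j\|_\sigma$\\
$\widehat u_I$, $\widehat v_J$ &
  $\widehat u_{i_1}\wedge\cdots\wedge\widehat u_{i_k}$ and
  $\widehat v_{j_1}\wedge\cdots\wedge\widehat v_{j_k}$\\
$\bar S$ & The normalized pivot block
  $[\inner{\widehat u_{i_a},\widehat v_{j_b}}_\sigma]_{a,b=1}^k$\\
\bottomrule
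\end{tabular}
\end{table}

\subsection{The blade formula from a vanishing minor}\label{sec:formula}

The residual entry is the amount that must be taken from the corner of the
bordered block to make it singular. Singularity survives any rescaling of rows
and columns, so this description serves for both forms of the theorem.

\begin{theorem}[{\cite[Theorem~2.1]{LHN}}]\label{thm:main}
Suppose that $S=A(I,J)$ is invertible, and let $E=A-CS^{-1}R$. For any row
index $\ell$ and column index $p$,
\begin{equation}\label{eq:raw}
E_{\ell p}=\frac{\inner{u_I\wedge u_\ell,\;v_J\wedge v_p}_\sigma}{\det S}.
\end{equation}
If the vectors $u_i$ $(i\in I+\ell)$ and $v_j$ $(j\in J+p)$ are nonzero, then
also
\begin{equation}\label{eq:normalized}
E_{\ell p}=\|u_\ell\|_\sigma\|v_p\|_\sigma\,
\frac{\inner{\widehat u_I\wedge\widehat u_\ell,\;
             \widehat v_J\wedge\widehat v_p}_\sigma}{\det\bar S}.
\end{equation}
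\end{theorem}

\begin{proof}
Take $\alpha_i=\beta_j=1$ for \eqref{eq:raw}, and
$\alpha_i=\|u_i\|_\sigma$, $\beta_j=\|v_j\|_\sigma$ for
\eqref{eq:normalized}. By \eqref{eq:def}, the fraction in either formula is
$\det G/\det G_0$, where
\[
G=\Big[\frac{A_{ij}}{\alpha_i\beta_j}\Big]_{i\in I+\ell,\;j\in J+p}
\]
and the leading $k\times k$ block $G_0$ of $G$ is a rescaling of $S$, hence
invertible.

The matrix $CS^{-1}R$ has rank at most $k$. It has the same pivot rows
$SS^{-1}R=R$ and pivot columns $CS^{-1}S=C$ as $A$. So replacing $A$ by
$CS^{-1}R$ makes $G$ singular and changes only its corner, by
$-E_{\ell p}/(\alpha_\ell\beta_p)$. The cofactor of the corner is $\det G_0$,
and therefore
\[
0=\det G-\frac{E_{\ell p}}{\alpha_\ell\beta_p}\,\det G_0 .\qedhere
\]
\end{proof}

The cases $\ell\in I$ and $p\in J$ are included, since repeating a row or
column cannot increase rank. The proof never computes an entry of $CS^{-1}R$
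outside the pivot rows and columns. It applies unchanged to any representation
of the entries of $A$ as inner products, whether or not it comes from an SVD.

\subsection{Projected dependence and the spectral tail}\label{sec:tail}

We now estimate the numerator of \eqref{eq:raw} by making the bordered block
singular in a second way. Put $\sigma_q=0$ for $q>r$, and let $P_M$ keep the
first $\min(M,r)$ coordinates of a vector. Write
$s_1(B)\geq s_2(B)\geq\cdots$ for the singular values of a matrix $B$. We use
the textbook inequality \cite[Chapter~3]{HJ}
\begin{equation}\label{eq:interlace}
s_a(Q_1^\top BQ_2)\leq s_a(B)
\qquad\text{whenever $Q_1$ and $Q_2$ have orthonormal columns.}
\end{equation}
In particular, passing to a submatrix cannot increase any singular value.

\begin{theorem}\label{thm:tail}
Let $M\geq k$. Suppose that at least one of the two families
$(P_Mu_i)_{i\in I+\ell}$ and $(P_Mv_j)_{j\in J+p}$ is linearly dependent. Then
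\begin{equation}\label{eq:tail}
\big|\inner{u_I\wedge u_\ell,\;v_J\wedge v_p}_\sigma\big|
\leq\sigma_1\cdots\sigma_k\,\sigma_{M+1}.
\end{equation}
\end{theorem}

\begin{proof}
The left side is $|\det G|$ with $G=A(I+\ell,J+p)$. It vanishes if a row or
column index is repeated, so assume that $G$ is a submatrix of $A$. Let
$A^{(M)}$ be the SVD of $A$ truncated after $M$ terms. Its $(i,j)$ entry is a
fixed bilinear form in $P_Mu_i$ and $P_Mv_j$, so the hypothesis makes
$G'=A^{(M)}(I+\ell,J+p)$ singular. Applying $G$ to a unit null vector of $G'$
gives
\[
s_{k+1}(G)\leq\|G-G'\|_2\leq\|A-A^{(M)}\|_2=\sigma_{M+1}.
\]
The other singular values of $G$ are at most $\sigma_1,\ldots,\sigma_k$ by
\eqref{eq:interlace}, and $|\det G|$ is the product of all $k+1$ of them.
\end{proof}

In \cite[Theorem~2.5]{LHN} it is assumed that $\sigma_1=1$ and, for some
$M_1,M_2\geq k$, that $P_{M_1}u_\ell$ is a combination of the $P_{M_1}u_i$
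$(i\in I)$ and $P_{M_2}v_p$ is a combination of the $P_{M_2}v_j$ $(j\in J)$.
Theorem~\ref{thm:tail} then applies with $M=\max(M_1,M_2)$ and yields
\begin{equation}\label{eq:compare}
\big|\inner{u_I\wedge u_\ell,\;v_J\wedge v_p}_\sigma\big|
\leq\min(\sigma_{M_1+1},\sigma_{M_2+1})
\leq\sqrt{\sigma_{M_1+1}\sigma_{M_2+1}} .
\end{equation}
The last expression is the bound stated there.

Theorem~\ref{thm:tail} remains true for arbitrary vectors of Euclidean length
at most one in place of the rows of $U$ and $V$. We may assume that neither
blade is zero. Let $Q_1T_1$ and $Q_2T_2$ be thin QR factorizations of the
matrices whose columns are the factors of the two blades. The diagonal entries
of $T_1$ and $T_2$ have modulus at most one, so the left side of
\eqref{eq:tail} is at most $|\det(Q_1^\top\Sigma Q_2)|$. Now repeat the proof
with $G=Q_1^\top\Sigma Q_2$ and $G'=Q_1^\top\Sigma^{(M)}Q_2$. The latter is
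singular because $P_MQ_1$ or $P_MQ_2$ has dependent columns.

The next statement contains the max-norm estimate and the annihilation
criterion of \cite[Corollaries~2.6 and~2.7]{LHN}.

\begin{corollary}\label{cor:row}
Let $S$ be invertible, and set $\kappa=\sigma_1\cdots\sigma_k/|\det S|$. Then
$\max_{\ell,p}|E_{\ell p}|\leq\kappa\,\sigma_{k+1}$. If $M\geq k$ and
$(P_Mu_i)_{i\in I+\ell}$ is linearly dependent, then
\[
\max_p|E_{\ell p}|\leq\kappa\,\sigma_{M+1};
\]
in particular, row $\ell$ of $E$ is zero when $\sigma_{M+1}=0$. The
corresponding statements hold for columns.
\end{corollary}

\begin{proof}
Insert \eqref{eq:tail} into \eqref{eq:raw}. For the first assertion take
$M=k$, for which the $k+1$ projected vectors are always dependent.
\end{proof}

\paragraph{Example.}
Let $A=\operatorname{diag}(\sigma_1,\ldots,\sigma_r)$ with $\sigma_1=1$, and
take $U$ and $V$ to be the identity. Choose $I=J=(1,\ldots,k)$ and $\ell=M+1$,
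where $k\leq M<r$. Then $P_Mu_\ell=0$, $\kappa=1$, and
$E_{\ell\ell}=\sigma_{M+1}$. Thus Theorem~\ref{thm:tail} and
Corollary~\ref{cor:row} are attained for every spectrum. In column $p=k+1$ the
only admissible value of $M_2$ is $k$. The geometric mean in
\eqref{eq:compare} therefore bounds this residual row by no less than
$\sqrt{\sigma_{k+1}\sigma_{M+1}}$, while Corollary~\ref{cor:row} gives its
exact size $\sigma_{M+1}$.

\section{Conclusion}

The bordered pivot block has two natural singular neighbors. The cross
approximation supplies one that differs from it only in the corner, and this
gives both forms of the blade formula of \cite{LHN}. Under projected
dependence, the truncated SVD supplies one at distance at most $\sigma_{M+1}$,
and this gives a sharp bound on an entire residual row or column. Neither
argument needs more exterior algebra than the definition \eqref{eq:def}.

We have not revisited the positive-semidefinite and rank-one estimates of
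\cite{LHN}, which use the blade formula only through its statement. Nor do the
arguments here bound $\kappa$ for a particular pivoting rule, as a convergence
analysis based on Corollary~\ref{cor:row} would require.

\begin{thebibliography}{99}

\bibitem{ALS}
K.~Allen, M.-J.~Lai, and Z.~Shen,
\emph{Maximal volume matrix cross approximation for image compression and
least squares solution}, arXiv:2309.17403.

\bibitem{Bebendorf}
M.~Bebendorf,
\emph{Approximation of boundary element matrices},
Numer. Math. 86 (2000), 565--589.

\bibitem{BTK}
D.~A.~J.~Blythe, L.~Theran, and F.~Kir\'aly,
\emph{Algebraic-combinatorial methods for low-rank matrix completion with
application to athletic performance prediction}, arXiv:1406.2864.

\bibitem{BS}
R.~A.~Brualdi and H.~Schneider,
\emph{Determinantal identities: Gauss, Schur, Cauchy, Sylvester, Kronecker,
Jacobi, Binet, Laplace, Muir, and Cayley},
Linear Algebra Appl. 52/53 (1983), 769--791.

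\bibitem{GT}
S.~A.~Goreinov and E.~E.~Tyrtyshnikov,
\emph{The maximal-volume concept in approximation by low-rank matrices},
Contemp. Math. 280 (2001), 47--51.

\bibitem{GTZ}
S.~A.~Goreinov, E.~E.~Tyrtyshnikov, and N.~L.~Zamarashkin,
\emph{A theory of pseudoskeleton approximations},
Linear Algebra Appl. 261 (1997), 1--21.

\bibitem{HJ}
R.~A.~Horn and C.~R.~Johnson,
\emph{Topics in Matrix Analysis}, Cambridge University Press, 1991.

\bibitem{KTT}
F.~J.~Kir\'aly, L.~Theran, and R.~Tomioka,
\emph{The algebraic combinatorial approach for low-rank matrix completion},
arXiv:1211.4116.

\bibitem{LHN}
T.~Loe, L.~Huang, and D.~Needell,
\emph{A geometric view of adaptive cross approximation via exterior algebra},
arXiv:2609.17947.

\bibitem{Schur}
I.~Schur,
\emph{\"Uber Potenzreihen, die im Innern des Einheitskreises beschr\"ankt
sind}, J. Reine Angew. Math. 147 (1917), 205--232.

\bibitem{Ullrich}
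M.~Ullrich,
\emph{Skeleton approximation in the Chebyshev norm and Hilbert numbers},
arXiv:2612.08098.

\end{thebibliography}

\end{document}
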